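# Progress rate and optimal efficiency of the $(\mu/\mu_I,\lambda)$-evolution strategy on the high-dimensional noisy sphere for all population sizes and noise strengths

Claude

*Autonomous unpublished manuscript*

## Abstract

An evolution strategy can counter noise by enlarging its population and its mutation strength together. To find the best such enlargement, one needs a progress law whose error is controlled for all parameter values at once. The standard finite-dimensional law for the $(\mu/\mu_I,\lambda)$-evolution strategy on the noisy sphere, due to Arnold and Beyer, has no error bound, and its consequences for population sizing were obtained numerically.

This paper proves a new law for normal fitness noise whose strength is the same for all offspring of a generation. In every sufficiently large dimension $N$, it holds uniformly over all population sizes, mutation strengths, and noise strengths, including ranges in which the earlier law fails. At normalized noise strength $\sigma_\varepsilon^*$, the maximal efficiency is shown to be $0.202\ldots/(1+\sigma_\varepsilon^*\sqrt{2/N})$, with relative error $O(N^{-1/3})$. The optimal population size is found with its leading constant and has three scaling regimes. For constant noise strength, we determine to leading order in $N$ the least expected number of evaluations needed to reduce the distance to the optimum by any given factor of at least two. The minimum is over all controls of population size and mutation strength, including those that know this distance. Finally, for every $N\ge2$, the maximal efficiency is shown to decrease strictly with the noise strength.

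*Keywords:* Evolution strategies; Noise; Progress rate; Population sizing; Saddlepoint approximation

## 1. Introduction

Evolution strategies (ES) search a real vector space by sampling candidate solutions, ranking them, and moving towards the better ones. They are often used when objective values come from simulations or measurements and are therefore noisy. The user must then decide how many candidates to sample and how widely to spread them. Progress rate theory addresses this question by computing the expected improvement per generation on model functions, above all on the sphere.

Beyer [6] derived a progress law for the noise-free $(\mu/\mu_I,\lambda)$-ES. If first the dimension and then the population size tend to infinity, the optimal truncation ratio $\mu/\lambda$ is about $0.270$, and the normalized progress per evaluation is $\eta_\infty\approx0.202$; see Beyer [7]. Arnold and Beyer [3] added noise and found that, in the same limit, it costs nothing. They then treated finite dimensions in [4] and obtained, in the notation of Section 2,

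$$
\varphi^*\simeq\frac{c_{\mu/\mu,\lambda}\,\sigma^*\,(1+\sigma^{*2}/2\mu N)}{\sqrt{1+\sigma^{*2}/\mu N}\,\sqrt{1+\sigma_\varepsilon^{*2}/\sigma^{*2}+\sigma^{*2}/2N}}-N\left[\sqrt{1+\frac{\sigma^{*2}}{\mu N}}-1\right]. \tag{1}
$$

Their derivation drops a quadratic term, replaces a chi-squared variable by a normal one, and ignores the fluctuations of the recombined step. Numerical optimization of Eq. (1) indicated that the best population size is finite and that noise lowers the best efficiency. To prove such conclusions one must compare all parameter settings, so a limit theorem for fixed parameters does not suffice.

The closest rigorous results known to us concern noise-free functions. Jebalia and Auger [15] proved log-linear convergence when the mutation strength is proportional to the distance to the optimum. Touré et al. [20] and Gissler [13] proved linear convergence with adaptive mutation strengths. Akimoto et al. [1] gave finite-dimensional error bounds for the quality gain on convex quadratics, together with sufficient conditions under which $\lambda$ may grow with $N$. Meunier et al. [16] analyzed one generation sampled uniformly from a ball that contains the optimum. Work on large populations and on noise has continued to use approximate laws. Examples are the study of mutation strength adaptation by Omeradzic and Beyer [17] and that of population control by Beyer and Hellwig [8], which predicts objective values inversely proportional to the number of evaluations.

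The present paper works in the model of [4], with isotropic normal mutations and normal noise of equal strength for all offspring of a generation. It makes none of the three simplifications. There are four results.

- Theorem 1 is a progress law with an error bound. It requires only that $N$ exceed an absolute constant. It confirms Eq. (1) when $\mu\le\lambda/2$ and $\ln(\lambda/\mu)=o(N)$, shows that the second condition cannot be relaxed to $O(N)$, and gives the correct law beyond it.
- Theorem 2 proves the two qualitative conclusions of [4] for every $N\ge2$.
- Theorem 3 gives the maximal efficiency and the optimal parameters for large $N$, uniformly in the noise strength. Noise is asymptotically free if and only if $\sigma_\varepsilon^*=o(\sqrt N)$.
- Theorem 4 gives, for large $N$ and constant noise strength, the optimal expected cost of a run that reduces the distance to the optimum by a factor of at least two. The lower bound holds for every control of $\mu$, $\lambda$, and $\sigma$. The matching control uses the noise strength and the current distance to the optimum.

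The absolute constants in the error bounds are not evaluated.

Section 2 describes the model and the performance measures. Section 3 derives the progress law. Section 4 compares it with Eq. (1) and proves the remaining theorems. Section 5 concludes.

## 2. Algorithm, noise model, and performance measures

This section fixes the strategy, the fitness environment, and the quantities to be computed. It also collects some facts about the progress coefficient.

### 2.1. The strategy and its environment

Let $1\le\mu<\lambda$ be integers and let $\sigma>0$. From the current centroid $\mathbf x\in\mathbb R^N\setminus\{0\}$, the $(\mu/\mu_I,\lambda)$-ES generates offspring $\mathbf y^{(i)}=\mathbf x+\sigma\mathbf z^{(i)}$, $i=1,\dots,\lambda$. Their perceived fitness values are

$$
\|\mathbf y^{(i)}\|^2+\sigma_\varepsilon z_\varepsilon^{(i)}.
$$

All components of the $\mathbf z^{(i)}$ and all $z_\varepsilon^{(i)}$ are independent standard normal variables. The noise strength $\sigma_\varepsilon\ge0$ may depend on $\mathbf x$, but not on $i$. The new centroid is the average of the $\mu$ offspring with the smallest perceived values.

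Write $R=\|\mathbf x\|$, and let $r$ be the norm of the new centroid. We use the normalizations $\sigma^*=\sigma N/R$ and $\sigma_\varepsilon^*=\sigma_\varepsilon N/(2R^2)$ of [4], and the abbreviations

$$
p=\frac\mu\lambda,\qquad D=\sqrt{\sigma^{*2}+\frac{\sigma^{*4}}{2N}+\sigma_\varepsilon^{*2}},\qquad
\delta=\frac{\sigma^{*2}}{ND},\qquad b=\frac{\sigma^{*2}}{\mu N}.
$$

For all parameter values, $\delta\le\sqrt{2/N}$.

### 2.2. Measuring progress

Let $\gamma_q(y)=(e^{qy}-1)/q$ and $r_q=(\mathrm E\,r^q)^{1/q}$, with $\gamma_0(y)=y$ and $r_0=\exp\mathrm E\ln r$. Define

$$
\varphi_q^*=-N\,\mathrm E\,\gamma_q\big(\ln(r/R)\big)=-N\gamma_q\big(\ln(r_q/R)\big).
$$

Then $\varphi_1^*=\varphi^*$ is the normalized progress rate, $\varphi_2^*$ is the normalized fitness gain, and $\varphi_0^*$ is the normalized logarithmic progress. Negative $q$ will be needed for complete runs. Since $\gamma_q(y)$ is nondecreasing in $q$, the rate $\varphi_q^*$ is nonincreasing in $q$.

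The *efficiency* of a setting $(\mu,\lambda,\sigma^*)$ is $\eta_q=\varphi_q^*/\lambda$. Its supremum over all settings, for given $N$ and $\sigma_\varepsilon^*$, is denoted by $\hat\eta_q$.

Throughout, $K$ is a positive absolute constant that may change between occurrences. The constants in $O(\cdot)$ and $\asymp$ are also absolute. Except in Lemma 1 and Theorem 2, we assume $N\ge N_0$ for a sufficiently large absolute constant $N_0$.

### 2.3. The progress coefficient

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $m(z)=\phi(z)/\Phi(-z)$ and $u(z)=m(z)-z$. We use the standard facts that $m'=mu\in(0,1)$ and that $u(z)=1/z+O(z^{-3})$ as $z\to\infty$. For $z\ge0$ they give

$$
m(z)\asymp1+z,\qquad 0<u(z)\le K,\qquad |zu'(z)|\le K,\qquad 0\le \frac{zm'(z)}{m(z)}\le1. \tag{2}
$$

For $0<v<1$, let $I(v)=\phi(\Phi^{-1}(v))$ and $C(v)=I(v)/v$. Then $I''=-1/I$, $I(0+)=I(1-)=0$, and $C(\Phi(-z))=m(z)$. The derivative of $m(z)^2/2$ with respect to $-\ln\Phi(-z)$ is $m'(z)$. Therefore

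$$
|C(v)^2-C(v')^2|\le2|\ln(v/v')|,\qquad C(v)\le\sqrt{2\ln(1/v)}\le C(v)+K. \tag{3}
$$

The last inequality uses $\Phi(-z)\ge\phi(z+1)$ and $m(z)\ge z$ for $z\ge0$.

The progress coefficient $c=c_{\mu/\mu,\lambda}$ is the expected average of the $\mu$ largest of $\lambda$ independent standard normal variables. Let $P\sim\mathrm{Beta}(\mu+1,\lambda-\mu)$ and $P'\sim\mathrm{Beta}(\mu,\lambda-\mu)$. Conditioning on the $(\mu+1)$st largest variable, and then comparing the two beta densities, gives

$$
c=\mathrm E\,C(P),\qquad pc=\mathrm E\,I(P'). \tag{4}
$$

Put $\Delta=|\ln(P/p)|$. We have $\mathrm EP\le2p$ and $\mathrm EP^{-1}=1/p$, and Eq. (3) gives $|C(P)-C(p)|\le\sqrt{2\Delta}$. It follows that

$$
\mathrm Ee^{\Delta}\le3,\qquad \big|c-\sqrt{2\ln(1/p)}\big|\le K,\qquad |C(P)-c|\le K\sqrt{1+\Delta}. \tag{5}
$$

## 3. Performance

The law is derived in three stages. Section 3.1 conditions on the selection threshold and expresses the mean and the spread of the new centroid through one contraction factor. Section 3.2 computes this factor. Section 3.3 bounds the fluctuations and removes the conditioning. By scaling and rotation, we take $R=1$ and $\mathbf x=\mathbf e_1$.

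### 3.1. Decomposition of the new centroid

For a single offspring $\mathbf y$, let $V=(\|\mathbf y\|^2+\sigma_\varepsilon z_\varepsilon)/(2\sigma^2)$, and let $F$ be its distribution function. Put $n=N/2$, $\nu=1/(2\sigma^2)$, and $\omega=\sigma_\varepsilon/(2\sigma^2)$. Gaussian integration gives

$$
\mathrm Ee^{-\theta V}=(1+\theta)^{-n}\exp\left(-\frac{\nu\theta}{1+\theta}+\frac{\omega^2\theta^2}2\right),\qquad \operatorname{Re}\theta>-1. \tag{6}
$$

In particular, $\operatorname{Var}V=n+2\nu+\omega^2=\delta^{-2}$. For real $\theta$, reweighting the distribution by $e^{-\theta V}$ leaves $\mathbf y$ and $z_\varepsilon$ independent, with

$$
\mathbf y\sim\mathcal N\left(\frac{\mathbf e_1}{1+\theta},\frac{\sigma^2}{1+\theta}\mathbf I\right),\qquad z_\varepsilon\sim\mathcal N(-\theta\omega,1). \tag{7}
$$

Let $T$ be the $(\mu+1)$st smallest of the $\lambda$ values of $V$. Then $P=F(T)$ has the beta distribution of Section 2.3. Given $T=t$, the selected offspring, taken in random order, are independent copies of $\mathbf y$ conditioned on $V\le t$. This conditioning is also the starting point of Meunier et al. [16].

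Let $F_j$ be the distribution function of $V$ plus $j$ independent standard exponential variables. For $F(t)>0$, define the *contraction factor*

$$
\rho(t)=\frac{F_1(t)}{F(t)}=1-\mathrm E\big[e^{-(t-V)}\mid V\le t\big]\in(0,1). \tag{8}
$$

As in [4], split the new centroid into its first coordinate $A$ and the remainder $\mathbf B\in\mathbb R^{N-1}$, so that $r^2=A^2+\|\mathbf B\|^2$.

**Lemma 1.** *Let $N\ge2$ and condition on $T=t$. Then $A$ and $\mathbf B$ have log-concave densities, $\mathbf B$ is rotationally symmetric, and, with $\rho=\rho(t)$,*

$$
\mathrm EA=\rho,\qquad \operatorname{Var}A\le\frac{\rho b}N,\qquad \mathrm E\|\mathbf B\|^2=\Big(1-\frac1N\Big)\rho b.
$$

*Proof.* The set $\{(\mathbf y,z_\varepsilon,t):V\le t\}$ is convex. By Prékopa's theorem [18], marginals and convolutions of log-concave functions are log-concave. Hence $F$ and the densities of $A$ and $\mathbf B$ are log-concave. The symmetry is clear.

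By Eq. (7), inserting $y_1$, $y_2^2$, or $y_1^2$ into $\mathrm Ee^{-\theta V}$ multiplies it by

$$
\frac1{1+\theta},\qquad \frac{\sigma^2}{1+\theta},\qquad\text{or}\qquad \frac{\sigma^2}{1+\theta}+\frac1{(1+\theta)^2},
$$

respectively. The standard exponential distribution has Laplace transform $1/(1+\theta)$. Uniqueness of Laplace transforms therefore yields

$$
\mathrm E[y_1;V\le t]=F_1(t),\quad \mathrm E[y_2^2;V\le t]=\sigma^2F_1(t),\quad \mathrm E[y_1^2;V\le t]=\sigma^2F_1(t)+F_2(t).
$$

Without noise, these are classical identities for the noncentral chi-squared distribution [9].

Since $F$ is log-concave, $\rho(t)=\int_0^\infty e^{-s}F(t-s)/F(t)\,\mathrm ds$ is nondecreasing. Thus

$$
F_2(t)=\int_0^\infty e^{-s}F_1(t-s)\,\mathrm ds\le\rho(t)\int_0^\infty e^{-s}F(t-s)\,\mathrm ds=\rho(t)^2F(t).
$$

The conditional variance of $y_1$ is therefore at most $\sigma^2\rho$. Averaging $\mu$ independent copies and using $\sigma^2/\mu=b/N$ completes the proof. ∎

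### 3.2. Computing the contraction factor

We first need a normal approximation that is uniform in $\nu$ and $\omega$.

**Lemma 2.** *The density $g$ and the distribution function $G$ of $X=\delta(\mathrm EV-V)$ satisfy, for all real $z$,*

$$
|g(z)-\phi(z)|\le K\delta,\qquad (1+|z|)\,|G(z)-\Phi(z)|\le K\delta.
$$

*Proof.* Write the characteristic function of $X$ as $\psi=e^\chi$, and let $\psi_0(v)=e^{-v^2/2}$. Eq. (6) gives $|\chi'''|\le\delta^3(2n+6\nu)\le3\delta$ on the real line, and

$$
-\operatorname{Re}\chi(v)=\frac n2\ln(1+\delta^2v^2)+\frac{\nu\delta^2v^2}{1+\delta^2v^2}+\frac{\omega^2\delta^2v^2}2.
$$

This expression is at most $v^2/2$. It is at least $v^2/(2+2\delta^2v^2)$, and also at least its first summand. Hence $|\psi|\ge\psi_0$, and

$$
|\psi(v)|\le e^{-v^2/4}\quad(|v|\le1/\delta),\qquad |\psi(v)|\le e^{-1/(8\delta^2)}|\delta v|^{-n/2}\quad(|v|>1/\delta).
$$

In particular, $\int(1+|v|^3)|\psi(v)|\,\mathrm dv\le K$.

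Taylor's theorem gives $|\chi+v^2/2|\le\delta|v|^3/2$ and $|\chi'+v|\le3\delta v^2/2$. Using $\psi'-\psi_0'=(\chi'+v)\psi-v(\psi-\psi_0)$, we obtain

$$
|\psi-\psi_0|\le\frac\delta2|v|^3|\psi|,\qquad \left|\Big(\frac{\psi-\psi_0}v\Big)'\right|\le K\delta\,(|v|+|v|^3)\,|\psi|.
$$

Fourier inversion now bounds $g-\phi$ and $G-\Phi$. One integration by parts bounds $z(G-\Phi)$. ∎

To reach thresholds far in the tail, we apply Lemma 2 after the reweighting in Eq. (7). This is the saddlepoint method of Daniels [12] and of Bahadur and Ranga Rao [5].

For $\ell\ge0$, put $a=a(\ell)=1-e^{-\ell}$ and

$$
J(\ell)=\nu a^2+n(\ell-a)+\frac{\omega^2}2(e^\ell-1)^2,\qquad d(\ell)=\big(n+2\nu e^{-\ell}+\omega^2e^{2\ell}\big)^{-1/2}.
$$

Direct calculation shows that

$$
J'=a/d^2,\qquad |(\ln d)'|\le1,\qquad d(0)=\delta,\qquad d\le\sqrt{2/N}. \tag{9}
$$

Since $J'\ge na$ and $\int_0^ya(s)\,\mathrm ds\ge\min(y,y^2)/3$, we have

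$$
|\ell-\ell'|\le KN^{-1/2}\big(1+|J(\ell)-J(\ell')|\big). \tag{10}
$$

Let $w=w(\ell)=\sqrt{2J(\ell)}$, and let $\Lambda$ be the inverse of this increasing bijection of $[0,\infty)$. From $a^2\le2(\ell-a)\le(e^\ell-1)^2$ we get

$$
a\le\delta w\le e^\ell-1. \tag{11}
$$

If $\delta w\le4/5$, then Eqs. (9) and (11) give

$$
\ell\le\ln5,\qquad d=\delta e^{O(\ell)},\qquad \delta w=\ell e^{O(\ell)},\qquad \Lambda'(w)=\frac{wd^2}a=\delta\big(1+O(\delta w)\big). \tag{12}
$$

**Lemma 3.** *Let $F=F(t)>0$, $C=C(F)$, and $L=-\ln\rho(t)$.*

(a) $L=\Lambda\big(\sqrt{2\ln(1/F)}\big)+O(N^{-1/2})$.

(b) *If $\delta C\le3/4$, then* $L=\Lambda(C)+O\big(\delta^2(1+C)\big)$.

(c) $e^{2L}\le1+K\delta F^{-1/4}$.

*Proof.* *Thresholds $t\ge\mathrm EV$.* Put $z=\delta(t-\mathrm EV)\ge0$. Lemma 2 gives $F=\Phi(z)+O(\delta/(1+z))\ge1/4$. Together with Eq. (8), it also gives

$$
(1-\rho)F=\int_0^\infty e^{-s}\,\delta g(\delta s-z)\,\mathrm ds=\delta\phi(z)+O(\delta^2).
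$$

By concavity, the slope of any chord of $I$ with one endpoint at $\Phi(z)$ lies between the slopes of the chords to $1$ and to $0$. These are $-m(z)$ and $\phi(z)/\Phi(z)$. Hence $I(F)=\phi(z)+O(\delta)$, and so $L=\delta C+O(\delta^2)$ with $C\le K$. Statements (a) and (b) follow from Eq. (12).

*Thresholds $t<\mathrm EV$.* Under the reweighting with $\theta=e^\ell-1$, the mean of $V$ is $ne^{-\ell}+\nu e^{-2\ell}-\omega^2(e^\ell-1)$. It decreases from $\mathrm EV$ to the lower end of the support of $V$. Choose $\ell>0$ so that it equals $t$. Evaluate $a,d,w,J$ at this $\ell$, and put $x=a/d$.

By Eq. (7), the reweighted distribution of $e^\ell V$ is, up to a shift, of the form (6) with parameters $n$, $\nu e^{-\ell}$, and $\omega e^\ell$. Lemma 2, with $d$ in place of $\delta$, thus applies to the reweighted density $g$ of $de^\ell(t-V)$. For $y\ge0$ it gives

$$
M(y):=\int_0^\infty e^{-yz}g(z)\,\mathrm dz=\frac{\phi(0)}{m(y)}\big(1+O(d)\big).
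$$

Here the bound on the density is used for $y\ge1$, and the bound on the distribution function for $y<1$. Undoing the reweighting yields

$$
F=e^{-J}M(x)=\frac{\phi(w)}{m(x)}\big(1+O(d)\big),\qquad
1-\rho=\frac{M(1/d)}{M(x)}=\big(a+d\,u(x)\big)\big(1+O(d)\big). \tag{13}
$$

For (a), we first show that $L=\ell+O(d)$. If $a\le1/2$, this follows from Eq. (13). If $a>1/2$, then $1/x\le2d$. Inserting $g(z)=\phi(0)+O(d+z)$ gives $M(x)=(\phi(0)+O(d))/x$ and

$$
\rho M(x)=\int_0^\infty\big(e^{-xz}-e^{-z/d}\big)g(z)\,\mathrm dz=\frac{1-a}x\big(\phi(0)+O(d)\big),
$$

because the nonnegative kernel has integral $(1-a)/x$ and first moment $(1-a^2)/x^2$. Again $L=\ell+O(d)$.

Next, Eq. (13) and $M\le1$ show that $0\le\ln(1/F)-J(\ell)\le K(1+x)$. For $y=K_1d\le1$, Eq. (9) gives

$$
J(\ell+y)-J(\ell)\ge\frac{\max(ay,\,y^2/3)}{e^2d^2}=e^{-2}\max\big(K_1x,\,K_1^2/3\big).
$$

This exceeds $K(1+x)$ if $K_1$ is a large enough absolute constant, and $K_1d\le1$ holds for $N\ge N_0$. Thus $\Lambda(\sqrt{2\ln(1/F)})\in[\ell,\ell+K_1d]$, which proves (a).

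For (b), Eq. (3) gives $w\le\sqrt{2\ln(1/F)}\le C+K$. So $\delta w\le4/5$ and Eq. (12) applies. In particular, $x=we^{O(\ell)}$. By Eqs. (2) and (13), $F=\Phi(-w)e^{O(\ell+\delta)}$. Eq. (3) and $m(w)\ge m(0)$ then give

$$
C=w+u(w)+O(\ell+\delta),\qquad\text{hence}\qquad \Lambda(C)=\ell+\delta u(w)+O\big(\delta(\ell+\delta)\big).
$$

On the other hand, $u(x)=u(w)+O(\ell)$ by Eq. (2). So Eq. (13) gives

$$
\rho=e^{-\ell}-\delta u(w)+O\big(\delta(\ell+\delta)\big),\qquad\text{hence}\qquad L=\ell+\delta u(w)+O\big(\delta(\ell+\delta)\big).
$$

Since $\ell\le K\delta w\le K\delta(1+C)$, statement (b) follows.

*Statement (c).* By Eq. (3), $1+C\le KF^{-1/8}$. If $\delta C\le3/4$, then (b) gives $L\le K\delta(1+C)\le K$, and therefore $e^{2L}-1\le K\delta F^{-1/8}$. Otherwise $1\le K\delta F^{-1/8}$, while (a) and Eq. (10) give $e^{2L}\le KF^{-1/8}$. Multiplying these two inequalities proves (c). ∎

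### 3.3. Approximating the progress rate

We use two facts about log-concave distributions, both due to Borell; see [10] and [11, Chapter 2]. Write $\|Y\|_k=(\mathrm E|Y|^k)^{1/k}$.

- If $g$ is a nonzero integrable log-concave function on $(0,\infty)$, then $k\mapsto\Gamma(k)^{-1}\int_0^\infty s^{k-1}g(s)\,\mathrm ds$ is log-concave for $k>0$.
- A real random variable $Y$ with log-concave density satisfies $\|Y\|_k\le Kk\|Y\|_2$ for $k\ge2$.

**Lemma 4.** *Condition on $T=t$, and let $S=\rho^2+\rho b$. For $|q|\le4$,*

$$
\Big|\mathrm E\,\gamma_q\big(\ln(r/\sqrt S)\big)\Big|\le\frac{Kb}{N(\rho+b)}.
$$

*Proof.* Let $U=\ln(\|\mathbf B\|^2/\mathrm E\|\mathbf B\|^2)$. The function $k\mapsto\ln\mathrm Ee^{kU}$ is convex and vanishes at $0$ and $1$. By Lemma 1, polar coordinates, and the first fact, subtracting $\ln\Gamma(N-1+2k)$ makes it concave. Its second derivative therefore lies in $[0,K/N]$ for $|k|\le N/4$. Taking $k=\pm\sqrt N$ gives $\mathrm Ee^{\sqrt N|U|}\le K$. Consequently,

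$$
\big\|\,\|\mathbf B\|^2-\rho b\,\big\|_4\le\frac{K\rho b}{\sqrt N},\qquad \mathrm E\|\mathbf B\|^{-32}\le K(\rho b)^{-16}.
$$

The second fact gives $\|A-\rho\|_{32}\le K\sqrt{\rho b/N}$.

Put $X=r^2/S$. From Lemma 1 and the identity $r^2-S=2\rho(A-\rho)+(A-\rho)^2+(\|\mathbf B\|^2-\rho b)$, we obtain

$$
|\mathrm EX-1|\le\frac{\rho b}{NS},\qquad \|X-1\|_4^2\le\frac{K\rho b}{NS}.
$$

We also need a negative moment. Since $r\ge\|\mathbf B\|$, we have $\mathrm Er^{-16}\le K(\rho b)^{-8}$. Markov's inequality gives $\Pr(A<\rho/2)\le K(b/\rho)^{16}$, and so

$$
\mathrm Er^{-16}\le(2/\rho)^{16}+\big(\Pr(A<\rho/2)\,\mathrm E\|\mathbf B\|^{-32}\big)^{1/2}\le K\rho^{-16}.
$$

These two bounds together give $\mathrm EX^{-8}\le K$.

Finally, Taylor's theorem gives $|\gamma_q(\frac12\ln X)-\frac12(X-1)|\le K(X-1)^2(1+X^{-4})$ for $|q|\le4$. Take expectations and apply the Cauchy–Schwarz inequality. ∎

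In normalized quantities, the equation $J(\ell)=H$ reads

$$
\frac{N^2a^2}{2\sigma^{*2}}+\frac N2\left(\ln\frac1{1-a}-a\right)+\frac{N^2\sigma_\varepsilon^{*2}}{2\sigma^{*4}}\left(\frac a{1-a}\right)^2=H. \tag{14}
$$

For each $H>0$, it has exactly one solution $a\in(0,1)$.

**Theorem 1.** *There are absolute constants $K$ and $N_0$ such that, for all $N\ge N_0$, $1\le\mu<\lambda$, $\sigma^*>0$, $\sigma_\varepsilon^*\ge0$, and $|q|\le4$,*

$$
\frac{r_q}R=e^{\mathcal E}\sqrt{(1-a)^2+(1-a)\frac{\sigma^{*2}}{\mu N}}, \tag{15}
$$

*where the error $\mathcal E$ is bounded as follows.*

(a) *If $a$ solves Eq. (14) with $H=\ln(\lambda/\mu)$, then $|\mathcal E|\le KN^{-1/2}$.*

(b) *If $c\delta\le1/2$ and $a$ solves Eq. (14) with $H=c^2/2$, then*

$$
|\mathcal E|\le K\left((1+c)\delta^2+\frac{\min(b,1)}N\right).
$$

*The progress rate is $\varphi^*=N(1-r_1/R)$.*

*Proof.* Let $h(y)=\frac12\ln(e^{-2y}+be^{-y})$. Then $-1\le h'\le-\frac12$ and $|h''|\le1$. Put $\ell=-\ln(1-a)$, $L=-\ln\rho(T)$, and $Y=h(L)-h(\ell)$. Note that $h(L)=\ln\sqrt S$ and $\mathcal E=\ln r_q-h(\ell)$. Using $\gamma_q(y+y')=\gamma_q(y)+e^{qy}\gamma_q(y')$ and Lemma 4, we get

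$$
\gamma_q(\mathcal E)=\mathrm E\,\gamma_q(Y)+O\left(\frac1N\,\mathrm E\left[e^{4|L-\ell|}\frac b{\rho(T)+b}\right]\right). \tag{16}
$$

Both claimed bounds are small for $N\ge N_0$, so it suffices to prove them for $\gamma_q(\mathcal E)$.

Let $\ell_1=\Lambda(\sqrt{2\ln(1/p)})$. Lemma 3(a) and Eq. (10) give

$$
|L-\ell_1|\le KN^{-1/2}(1+\Delta). \tag{17}
$$

In case (a) we have $\ell=\ell_1$. Since $|\gamma_q(Y)|\le|L-\ell|e^{4|L-\ell|}$ and $\mathrm Ee^\Delta\le3$, the right-hand side of Eq. (16) is $O(N^{-1/2})$.

In case (b) we have $\ell=\Lambda(c)$. By Eqs. (5) and (12), both $\ell$ and $\ell_1$ are at most $\ln5$. Thus Eq. (17) gives $0\le L\le K+\Delta/10$. Write $C=C(P)$. We claim that

$$
|L-\ell-\delta(C-c)|\le K\delta^2(1+c)(1+\Delta)^2. \tag{18}
$$

If $\delta C\le3/4$, this follows from Lemma 3(b), the formula for $\Lambda'$ in Eq. (12), and Eq. (5). Otherwise $\delta(C-c)>1/4$, so that $1\le K\delta^2(1+\Delta)$ by Eq. (5). The left-hand side of Eq. (18) is always at most $K(1+\Delta)$, so the claim holds in this case too.

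Since $\mathrm EC=c$, Eq. (18) gives $\mathrm E(L-\ell)=O(\delta^2(1+c))$. It also gives $|L-\ell|\le K\delta(1+\Delta)^2$. Now

$$
\gamma_q(Y)=h'(\ell)(L-\ell)+O\big((L-\ell)^2e^{4|L-\ell|}\big),
$$

so $\mathrm E\,\gamma_q(Y)=O(\delta^2(1+c))$. Finally, $b/(\rho+b)\le e^L\min(b,1)$, so the last term of Eq. (16) is $O(\min(b,1)/N)$. ∎

We record one more estimate, valid for all settings, that will serve to exclude inefficient ones. Lemma 4 with $q=-2$ gives

$$
\mathrm E[r^{-2}\mid T]\le\frac1S\left(1+\frac{Kb}{N(\rho+b)}\right)\le\frac1{\rho(\rho+b/2)}\le\frac1{\rho^2(1+b/2)}.
$$

By Jensen's inequality, $\mathrm EP^{-1/4}\le p^{-1/4}$. Lemma 3(c) therefore yields

$$
\mathrm E\,(R/r)^2\le\frac{1+K\delta p^{-1/4}}{1+b/2}. \tag{19}
$$

## 4. Discussion

Section 4.1 examines when Eq. (1) is accurate. Section 4.2 shows that noise is harmful in every dimension $N\ge2$. Section 4.3 optimizes the efficiency of a single generation, and Section 4.4 the cost of a complete run.

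### 4.1. Accuracy of the two laws

Suppose that $\mu\le\lambda/2$. Comparison with the winners of $\mu$ disjoint pairs shows that $c\ge1/\sqrt\pi$. Eq. (15) can be written as

$$
\ln(R/r_q)=\big[h(0)-h(\ell)\big]-\tfrac12\ln(1+b)-\mathcal E.
$$

The first term is a gain, which lies between $\ell/2$ and $\ell$. The second is a loss. If $c\delta\le1/2$, use part (b) of Theorem 1, where $\ell\asymp c\delta$. Otherwise use part (a), where $\ell\ge1/K$ by Eqs. (5) and (11). In both cases the error is at most $O(N^{-1/2})$ times the gain plus $O(N^{-1})$ times the loss.

The right-hand side of Eq. (1) equals

$$
\varphi^*_{\mathrm{AB}}=Nc\delta\,\frac{1+b/2}{\sqrt{1+b}}-N\big(\sqrt{1+b}-1\big).
$$

This is $N(1-e^{h(\ell)})$, linearized at $\ell=0$ and evaluated at $\ell=c\delta$. If $c\delta\le1/2$, then $\Lambda(c)=c\delta+O(c^2\delta^2)$, and Theorem 1(b) gives

$$
\varphi^*=Nc\delta\,\frac{1+b/2}{\sqrt{1+b}}\big(1+O(c\delta)\big)-N\big(\sqrt{1+b}-1\big)\big(1+O(N^{-1})\big).
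$$

Here $c\delta=O(\sqrt{\ln(\lambda/\mu)/N})$. So if $\ln(\lambda/\mu)=o(N)$, both terms of Eq. (1) are asymptotically exact, uniformly in the mutation strength and the noise strength.

This growth condition is sharp. Fix any $\alpha>0$, and take $\sigma_\varepsilon^*=0$, $\sigma^*=N$, $\mu=N^2$, and $\lambda=\lceil\mu e^{\alpha N}\rceil$. Then $\varphi^*_{\mathrm{AB}}/N\to2\sqrt\alpha$. By Theorem 1(a), however, $\varphi^*/N$ tends to the positive solution of $-\ln(1-a)-a=2\alpha$, which is strictly less than $\min(1,2\sqrt\alpha)$.

### 4.2. Dependence on the noise strength

**Theorem 2.** *Let $N\ge2$. For every setting $(\mu,\lambda,\sigma^*)$, the progress rate $\varphi^*$ is strictly decreasing in $\sigma_\varepsilon^*\ge0$. The maximal efficiency $\hat\eta_1$ is positive, is attained at a finite population size, and is strictly decreasing in $\sigma_\varepsilon^*$.*

*Proof.* Take $\mathbf x=\mathbf e_1$ and put $\mathbf v=\mathbf e_1/\sigma^2$. Let $U_s$ be the uniform distribution on the sphere of radius $s$ about the origin. Condition on the norms and the noise values of all offspring. This determines the selected set. The offspring remain independent, and one of norm $s$ has density proportional to $e^{\mathbf v\cdot\mathbf y}$ with respect to $U_s$.

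*The conditional mean of $r$ increases strictly with each selected norm.* Let the selected norms be $s_1,\dots,s_\mu$. Put $\pi=U_{s_2}*\dots*U_{s_\mu}$, which is the point mass at $0$ if $\mu=1$. We identify radial functions with functions of the radius.

The spherical average $k$ of $e^{\mathbf v\cdot\mathbf y}$ is smooth, nondecreasing in the radius, and at least $1$. It satisfies $\nabla^2k=\|\mathbf v\|^2k$. For $0<\alpha\le1$, let $g(\mathbf y)=\sqrt{\|\mathbf y\|^2+\alpha}$ and $G=(gk)*\pi$. By rotational symmetry, the conditional mean of $g$ at the sum of the selected offspring is $G(s_1)/\prod_ik(s_i)$. Moreover,

$$
(\nabla^2-\|\mathbf v\|^2)(gk)=k\nabla^2g+2\nabla g\cdot\nabla k\ge\frac{N-1}{\sqrt{\|\mathbf y\|^2+1}}.
$$

As $\pi$ has compact support, $(\nabla^2-\|\mathbf v\|^2)G$ is bounded below on each ball by a positive constant independent of $\alpha$. In the radial variable,

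$$
\big(s^{N-1}k^2\,(G/k)'\big)'=s^{N-1}k\,(\nabla^2-\|\mathbf v\|^2)G.
$$

Integrating from $0$ shows that $(G/k)'$ has a positive lower bound, independent of $\alpha$, on each compact subinterval of $(0,\infty)$. Letting $\alpha\to0$ proves the assertion.

*More noise selects larger norms.* Use the same offspring and the same $z_\varepsilon^{(i)}$ for two noise strengths $\sigma_\varepsilon<\sigma_\varepsilon'$. Suppose that offspring $i$ is selected only at the first strength, and offspring $j$ only at the second. Their order is then reversed by the increase, which forces $z_\varepsilon^{(i)}>z_\varepsilon^{(j)}$. As $i$ is ranked ahead of $j$ at the first strength, it follows that $\|\mathbf y^{(i)}\|<\|\mathbf y^{(j)}\|$.

The two selected sets have equal size, so the second arises from the first by replacing some norms with larger ones. They differ with positive probability. Hence $\mathrm Er$ increases strictly, and $\varphi^*$ decreases strictly.

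*The maximum is positive and attained.* Fix $\sigma$ and let $\lambda=2\mu\to\infty$. Then $b\to0$, and $F(T)\to1/2$ in probability. Lemma 1 gives $\mathrm Er^2\le\mathrm E\rho(T)^2+b$. This is eventually less than $1$, because $\rho$ is nondecreasing and less than $1$. So $\hat\eta_1>0$.

Since $\eta_1\le N/\lambda$, only finitely many pairs $(\mu,\lambda)$ matter for the supremum. For each of them, $\varphi^*$ is continuous in $\sigma$ by dominated convergence, as ties have probability zero. It tends to $0$ as $\sigma\to0$. It tends to $-\infty$ as $\sigma\to\infty$, because $r+1$ is at least $\sigma$ times the smallest norm of an average of $\mu$ of the $\mathbf z^{(i)}$. Thus the supremum is attained. Applying the first statement to a setting that is optimal for the larger noise strength proves the last statement. ∎

### 4.3. Maximizing the efficiency

With $p=\Phi(-z)$, the function $\ln(I(p)^2/2p)$ has $z$-derivative $m(z)-2z$ and second derivative less than $-1$. So $I(p)^2/2p$ has a unique maximum, and it is nondegenerate. Denote the maximizer by $p_\infty\approx0.2703$, and put

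$$
c_\infty=C(p_\infty)\approx1.2240,\qquad \eta_\infty=\frac{p_\infty c_\infty^2}2\approx0.2025,\qquad \kappa=\frac{1-p_\infty}{c_\infty}\approx0.5962.
$$

The values $p_\infty$, $c_\infty$, and $\eta_\infty$ are the classical ones of [7].

In this subsection, write $s=\sigma^*$ and $\varepsilon=\sigma_\varepsilon^*$, and define

$$
W(s)=\frac\kappa s+\frac{s^2}{2N}+\frac{\varepsilon^2}{s^2}.
$$

The three terms will account for the finite population, the varying lengths of the mutations, and the noise. The minimizer $\hat s$ of $W$ is the positive root of

$$
\hat s^4=\kappa N\hat s+2N\varepsilon^2.
$$

Let $\hat D$ be the value of $D$ at $s=\hat s$. The *reference setting* is $\sigma^*=\hat s$, $\mu=\lceil\hat D/c_\infty\rceil$, $\lambda=\lceil\mu/p_\infty\rceil$.

**Theorem 3.** *Uniformly for $N\ge N_0$, $\sigma_\varepsilon^*\ge0$, and $|q|\le2$,*

$$
\frac{\eta_\infty}{\hat\eta_q}=1+W(\hat s)\big(1+O(N^{-1/3})\big), \tag{20}
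$$

*and in particular*

$$
\hat\eta_q=\frac{\eta_\infty}{1+\sigma_\varepsilon^*\sqrt{2/N}}\big(1+O(N^{-1/3})\big). \tag{21}
$$

*Both formulas also hold for the efficiency of the reference setting. Every setting that is at least as efficient, and hence every optimal one, satisfies*

$$
\frac{\sigma^*}{\hat s}=1+O(N^{-1/6}),\qquad \frac\mu\lambda=p_\infty+O(N^{-1/6}),\qquad \lambda=\frac{\hat D}{p_\infty c_\infty}\big(1+O(N^{-1/6})\big). \tag{22}
$$

*Proof.* Put

$$
\tau=\frac D\mu,\qquad Q=\frac{D^2}{s^2}=1+\frac{s^2}{2N}+\frac{\varepsilon^2}{s^2}\ \ge\ 1+\varepsilon\sqrt{2/N}.
$$

Then $b=\tau\delta$ and $QN\delta/\lambda=p\tau$. Evaluating $W$ at $s^2=\varepsilon\sqrt{2N}+N^{2/3}$ gives the upper bound in

$$
\varepsilon\sqrt{2/N}\le W(\hat s)\le\varepsilon\sqrt{2/N}+KN^{-1/3}. \tag{23}
$$

Thus Eq. (21) follows from Eq. (20). We also have $W(s)\ge N^{-1/3}/K$ for all $s$, and $\hat D\ge\hat s\ge N^{1/3}/K$.

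*Step 1: efficient settings lie in a compact range.* If $1/p$ and $\tau$ are bounded by absolute constants, so is $c$. Theorem 1(b) then gives $\varphi_q^*/N=\delta(c-\tau/2)+O(\delta^2+\delta/N)$. That is,

$$
Q\eta_q=\tau pc-\frac{p\tau^2}2+O\Big(\delta+\frac1N\Big),\qquad |q|\le4. \tag{24}
$$

Now consider any setting with $Q\eta_q\ge1/10$ for some $|q|\le2$. Eq. (19) and $0<\varphi_q^*\le\varphi_{-2}^*$ imply $\tau\le Kp^{-1/4}$ and $\varphi_q^*\le KN\delta p^{-1/4}$. Hence $Q\eta_q\le Kp^{1/2}$, and therefore $p\ge1/K$ and $\tau\le K$. So Eq. (24) applies. As $pc\le I(p)$ by Eq. (4) and concavity, it gives $\tau I(p)\ge1/20$. We conclude that

$$
1/K\le p\le1-1/K,\qquad 1/K\le\tau\le K,\qquad \lambda=\frac D{p\tau}\asymp D. \tag{25}
$$

*Step 2: expansion in that range.* The variable $P'$ in Eq. (4) has mean $p$, variance $p(1-p)/(\lambda+1)$, and third and fourth central moments $O(\lambda^{-2})$. Expand $I$ about $p$ to third order. The remainder is $O((P'-p)^4)$ on all of $(0,1)$, because $I$ is bounded and $p$ stays away from $0$ and $1$. Using $I''=-1/I\le-2$, we obtain both

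$$
pc=I(p)-\frac{p(1-p)}{2\lambda I(p)}+O(\lambda^{-2})\qquad\text{and}\qquad pc\le I(p)-\frac{p(1-p)}{\lambda+1}. \tag{26}
$$

With $\mathcal R=D^{-2}+\delta+N^{-1}$, Eq. (24) becomes

$$
Q\eta_q=\left[\frac{I(p)^2}{2p}-\frac p2\big(\tau-C(p)\big)^2\right]-\frac{\tau^2p^2(1-p)}{2I(p)}\cdot\frac1D+O(\mathcal R).
$$

Let $Z=(p-p_\infty)^2+(\tau-c_\infty)^2$. In the range (25), the difference between $\eta_\infty$ and the bracket is $\asymp Z$. The factor multiplying $1/D$ is $\eta_\infty\kappa+O(\sqrt Z)$. Absorbing $\sqrt Z/D$ by the inequality between the arithmetic and geometric means yields

$$
1-\frac\kappa D-KZ-K\mathcal R\ \le\ \frac{Q\eta_q}{\eta_\infty}\ \le\ 1-\frac\kappa D-\frac ZK+K\mathcal R. \tag{27}
$$

*Step 3: the error terms.* Suppose that $D\ge N^{1/3}/K$, and write $W=W(s)=\kappa/s+Q-1$. Then

$$
0\le\frac{Q\kappa}D-\frac\kappa s=\frac\kappa D\big(Q-\sqrt Q\big)\le\frac{\kappa W}D.
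$$

Also $D^{-2}\le1/(sD)\le KW/D$, $\delta\le2W/D$, and $N^{-1}\le KWN^{-2/3}$. Since $Q\le1+W$ and $\mathcal R=O(N^{-1/2})$, it follows that $Q\mathcal R=O(WN^{-1/3})$. Thus

$$
Q\Big(1+\frac\kappa D+O(\mathcal R)\Big)=1+W(s)\big(1+O(N^{-1/3})\big). \tag{28}
$$

The reference setting lies in the range (25) and has $Z=O(\hat D^{-2})$. Eqs. (27) and (28) therefore prove Eq. (20) for its efficiency.

*Step 4: no setting is substantially better.* Consider a setting at least as efficient as the reference setting. By Eq. (23), it satisfies $Q\eta_q\ge\eta_\infty-KN^{-1/3}$, so Step 1 applies. Eq. (24) and the inequality in Eq. (26) give $Q\eta_q\le\eta_\infty-1/(KD)+KN^{-1/2}$. Hence $D\ge N^{1/3}/K$. Eqs. (27) and (28), together with $1/(1-y)\ge1+y$ for $y<1$, now give

$$
1+W(s)(1-KN^{-1/3})+\frac{QZ}K\ \le\ \frac{\eta_\infty}{\eta_q}\ \le\ 1+W(\hat s)(1+KN^{-1/3}).
$$

This proves Eq. (20). As $W(\hat s)\le Q$ by Eq. (23), it also shows that $Z=O(N^{-1/3})$ and $W(s)/W(\hat s)=1+O(N^{-1/3})$.

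The second derivative of $W$ with respect to $\ln s$ is at least $W$. So $W(s)\ge W(\hat s)\big(1+\frac12\ln^2(s/\hat s)\big)$, and $s/\hat s=1+O(N^{-1/6})$. The same estimate follows for $D/\hat D$. With $\lambda=D/(p\tau)$, this proves Eq. (22). ∎

As $N\to\infty$, Theorem 3 gives three regimes. The constants in the table are rounded.

| Noise strength | Optimal $\lambda$ | $\eta_\infty/\hat\eta_1-1$ |
|---|---|---|
| $\sigma_\varepsilon^*\ll N^{1/6}$ | $2.544\,N^{1/3}$ | $1.06\,N^{-1/3}$ |
| $N^{1/6}\ll\sigma_\varepsilon^*\ll N^{1/2}$ | $3.595\,N^{1/4}\sqrt{\sigma_\varepsilon^*}$ | $\sigma_\varepsilon^*\sqrt{2/N}$ |
| $\sigma_\varepsilon^*\gg N^{1/2}$ | $4.275\,\sigma_\varepsilon^*$ | $\sigma_\varepsilon^*\sqrt{2/N}$ |

Eq. (22) explains the numerical observation in [4] that the best truncation ratio stays near $0.27$ at every noise strength.

Eq. (21) also settles the comparison with resampling for large $N$. Averaging $j$ evaluations per offspring divides $\sigma_\varepsilon^*$ by $\sqrt j$ and multiplies the cost by $j$. The best efficiency is then at most $(1+O(N^{-1/3}))\hat\eta_1/\sqrt j$. The preference for larger populations, found by Arnold and Beyer [2] in infinite dimension, thus holds uniformly in the noise strength.

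### 4.4. The cost of a complete run

Now let the noise strength $\sigma_\varepsilon\ge0$ be constant, so that $\sigma_\varepsilon^*$ grows as the optimum is approached. For a fixed population size, this leads to the residual location error discussed in [4]. We allow all parameters to vary.

A *control* chooses $\mu_j<\lambda_j$ and $\sigma_j>0$ before generation $j$, as measurable functions of the past and of independent randomness. It may use $\sigma_\varepsilon$ and the current distance $R_j$ to the optimum. For a target distance $R_{\mathrm{end}}$, let $G$ be the first index with $R_G\le R_{\mathrm{end}}$. The number of evaluations spent is $\mathcal T=\sum_{j<G}\lambda_j$.

**Theorem 4.** *Uniformly for $N\ge N_0$, $\sigma_\varepsilon\ge0$, and $0<R_{\mathrm{end}}\le R_0/2$, the infimum over all controls satisfies*

$$
\inf\mathrm E\,\mathcal T=\frac N{\eta_\infty}\left[\ln\frac{R_0}{R_{\mathrm{end}}}+\sigma_\varepsilon\sqrt{\frac N8}\left(\frac1{R_{\mathrm{end}}^2}-\frac1{R_0^2}\right)\right]\big(1+O(N^{-1/4})\big).
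$$

*The same formula holds for the control that always uses the reference setting for the current value of $\sigma_\varepsilon^*$.*

*Proof.* We use a drift argument in the sense of He and Yao [14]. Put

$$
\beta=\sigma_\varepsilon\sqrt{N/2},\qquad \Psi(R)=-\ln R+\frac\beta{2R^2},\qquad \Xi=\Psi(R_{\mathrm{end}})-\Psi(R_0).
$$

Then $\Xi$ is the bracket in the statement. Let

$$
\xi_j=\Psi(R_{j+1})-\Psi(R_j),\qquad \zeta_j=\frac{R_j^2}{R_{j+1}^2}-1,\qquad Q_j=1+\frac\beta{R_j^2}.
$$

In generation $j$ we have $Q_j=1+\sigma_\varepsilon^*\sqrt{2/N}$. For $j<G$, this is at most $\bar Q=1+\beta/R_{\mathrm{end}}^2$. Write $\mathrm E_j$ for the expectation given the past and the setting chosen for generation $j$. Then

$$
\mathrm E_j\xi_j=\frac{\lambda_j}N\Big(\eta_0+\frac\beta{R_j^2}\,\eta_{-2}\Big),\qquad \xi_j\le\tfrac12Q_j\zeta_j.
$$

By Eq. (21), $\mathrm E_j\xi_j\le(1+KN^{-1/3})\eta_\infty\lambda_j/N$ for every control. For the reference control, also $\mathrm E_j\xi_j\ge(1-KN^{-1/3})\eta_\infty\lambda_j/N$. Furthermore, Eq. (19) gives $\mathrm E_j\xi_j^+\le K\bar Q\lambda_j$ for $j<G$.

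For the lower bound, we may assume $\mathrm E\,\mathcal T<\infty$. Then $G$ is almost surely finite, and $\sum_{j<G}\xi_j^+$ is integrable. Since $\sum_{j<G}\xi_j\ge\Xi>0$, the sum of the negative parts is integrable too. Fubini's theorem gives

$$
\Xi\le\mathrm E\sum_{j<G}\mathrm E_j\xi_j\le(1+KN^{-1/3})\frac{\eta_\infty}N\,\mathrm E\,\mathcal T.
$$

For the upper bound, use the reference control. We must bound the overshoot in the last generation. By Eq. (24) and $Q_j\le Q$,

$$
Q_j\,\mathrm E_j\zeta_j^2=\frac{4\lambda_j}N\,Q_j\,(\eta_{-4}-\eta_{-2})\le K\lambda_jN^{-3/2}.
$$

Fix an integer $i\ge1$, and let $G'=\min(G,i)$ and $\mathcal T'=\sum_{j<G'}\lambda_j$. The $\lambda_j$ are bounded before time $G$, so the sums below are integrable. Since $|\zeta_j|\le N^{-1/4}+N^{1/4}\zeta_j^2$,

$$
\sum_{j<G'}\xi_j\le\Xi+\max_{j<G'}\xi_j^+\le\Xi+\bar QN^{-1/4}+N^{1/4}\sum_{j<G'}Q_j\zeta_j^2.
$$

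The assumption $R_{\mathrm{end}}\le R_0/2$ implies $\Xi\ge\frac38\bar Q$. Taking expectations therefore yields

$$
(1-KN^{-1/3})\frac{\eta_\infty}N\,\mathrm E\,\mathcal T'\le(1+KN^{-1/4})\,\Xi+KN^{-5/4}\,\mathrm E\,\mathcal T'.
$$

Rearrange and let $i\to\infty$. ∎

For large $N$, $\sigma_\varepsilon>0$, and a small target value $f_{\mathrm{end}}=R_{\mathrm{end}}^2$, the optimal cost is thus about $1.746\,N^{3/2}\sigma_\varepsilon/f_{\mathrm{end}}$ evaluations. The inverse proportionality to $f_{\mathrm{end}}$ agrees with the approximate analysis in [8] and with the rate established by Shamir [19] for general derivative-free methods on quadratics. Theorem 4 gives the dependence on $N$ and the best possible constant for the $(\mu/\mu_I,\lambda)$-ES.

## 5. Conclusion

On the sphere with normal noise of equal strength within a generation, the progress of the $(\mu/\mu_I,\lambda)$-ES in high dimension is described by Eqs. (14) and (15), with errors that are uniform in all parameters. The law of Arnold and Beyer is the linearization of this description. The uniformity makes it possible to optimize over all settings. This has given the maximal efficiency, the optimal population size, and the optimal cost of a complete run, each with its leading constant.

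Three questions remain open here. The first is to find explicit values of $K$ and $N_0$ that are useful in moderate dimensions. The second is to treat noise whose strength depends on the individual offspring. The third is whether a control that sees only the ranks of the offspring can attain the constant in Theorem 4.
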